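# Certifying Elections under Unknown False-Name Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters can create false identities, the alternative with the most ballots need not have the most supporters. Waggoner, Xia, and Conitzer gave a significance test for this setting, assuming that the voters' numbers of ballots are i.i.d. from a known distribution. We keep the i.i.d. model and show that knowledge of the distribution can be replaced by checking whether a few sampled ballots belong to different people. The number of checks does not grow with the electorate, and a large election can be certified even if most ballots are duplicates.

For two alternatives, we give a *p*-value that is valid for every distribution and every number of voters. It certifies a small relative lead $\delta$ at level $\alpha$ with about $L/(\sqrt2\,\delta)$ checks, where $L=\ln(1/\alpha)$. For each fixed $\delta\le1/3$, its number of checks is asymptotically optimal as $\alpha\to0$. We then treat every rule that depends only on vote shares, with any number of alternatives and up to $s$ additional voters who behave arbitrarily. For small $\alpha$ and a small margin of victory $\gamma$, the number of checks needed in large elections is $\Theta\big((L\ln(1/\gamma)+\sqrt{Ls})/\gamma\big)$ in the worst case over rules.

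## Introduction

In an open online election, one person can often vote many times. Such behavior is studied as the Sybil attack (Douceur 2002) and as false-name manipulation (Yokoo, Sakurai, and Matsubara 2004). Voting rules that remove all incentive for it are nearly unresponsive to the votes (Conitzer 2008), unless identities are costly (Wagman and Conitzer 2008). Rules that favor a status quo can tolerate it when the fraction of false identities is bounded (Meir et al. 2020).

Waggoner, Xia, and Conitzer (2012) proposed accepting the manipulation and asking whether it changed the result. In their model, each voter draws her number of ballots independently from an *individual vote distribution* $\pi$. For two alternatives and a known $\pi$, they test the outcome using the adjusted margin of victory $(v_A-v_B)/\sqrt{v_A+v_B}$. They leave general preference domains and voters who are not i.i.d. as open directions.

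Knowing $\pi$ is a strong requirement. One voter in a million can decide an election by casting enough ballots, and a preliminary experiment is unlikely to meet her. We will see that if $\pi$ is unknown, even a 99-to-1 tally gives almost no evidence by itself.

We therefore let the designer check whether selected ballots were cast by different people, an operation that Conitzer (2007) used to induce false-name-proofness. Existing statistical uses of such checks assume nothing about the voters, but their cost grows with the number $V$ of ballots. Estimating the number of distinct owners to within a small constant fraction of $V$ takes $\Theta(V/\log V)$ samples (Valiant and Valiant 2011; Wu and Yang 2018). The closest procedure to ours comes from the literature on risk-limiting audits (Stark 2008). Fuller, Harrison, and Russell (2026) use the birthday paradox to show that duplicated identifiers on paper ballots are too rare to affect a lead of $\delta$. Their test takes order $\sqrt{V\ln(1/\alpha)/\delta}$ samples and, by design, fails when duplicates are common. A fresh poll of distinct voters, if one could be drawn, would need order $\ln(1/\alpha)/\delta^2$ people.

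**Our contributions.** We show that, in the model of Waggoner et al., the designer need neither know $\pi$, nor count the voters, nor establish that duplicates are rare. It is enough to establish that the ballots are spread over many owners.

First, we consider two alternatives. Draw the leader's ballots until an owner repeats, and let $T$ be the number of draws. We prove that $e^{-(T-2)I(\delta)}$ is a *p*-value for every $\pi$, where $I$ is explicit and $I(\delta)\sim\sqrt2\,\delta$ for small leads (Theorem 1). A lead of 1% can thus be certified at the 5% level with 214 checks. For every $\delta\le1/3$, no adaptive procedure has a better rate than $I(\delta)$ as $\alpha\to0$ (Theorem 2).

Second, we consider any rule that depends only on vote shares, such as plurality, Borda, STV, or Kemeny. We also admit $s$ attackers whose behavior is unrestricted. A single audit handles all these rules with $O\big((L\ln(1/\gamma)+\sqrt{Ls})/\gamma\big)$ checks at a small margin of victory $\gamma$, regardless of the number of alternatives (Theorem 3). It is valid at every election size, and it succeeds once each owner's share of the ballots is small enough. For small $\alpha$ and $\gamma$, we prove a matching lower bound in the worst case over rules, including the logarithmic factor (Theorem 4).

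## Preliminaries

There are $n\ge1$ voters. Each has a *type*, the vote she submits, in a finite set $R$. Let $q_r$ be the fraction of voters of type $r$. Voter $i$ casts $X_i\in\{0,1,2,\dots\}$ ballots of her type, where the $X_i$ are i.i.d. from an unknown $\pi$. We impose no moment conditions. Theorems 1 and 3 use only that $(X_1,\dots,X_n)$ is exchangeable.

Where stated, there are also up to $s$ *attackers*. They see all types and counts, and then cast any numbers of ballots of any types. They are not counted in $q$.

Let $V$ be the total number of ballots and $p_r$ the fraction of type $r$. (If $V=0$, nothing is certified.) A *rule* $f$ maps probability vectors on $R$ to outcomes. The outcome is *correct* if $f(p)=f(q)$. With $d(p,p')=\frac12\sum_r|p_r-p'_r|$, the *margin of victory* is
$$\inf\{d(p,p'):f(p')\ne f(p)\}.$$

An *audit* sees the ballots in uniformly random order. It may adaptively *check* ballots, and it learns which checked ballots share an owner. It then either certifies the outcome or declares it inconclusive. It has *level* $\alpha$ if, for every electorate, every $\pi$, and every behavior of the attackers,
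$$\Pr[\text{the outcome is incorrect and is certified}]\le\alpha .$$

An election is *duplicate-free* if all its ballots have different owners. Let $K_f(\gamma,\alpha,s)$ be the least $K$ for which some level-$\alpha$ audit has the following property: on every sufficiently large duplicate-free election with margin at least $\gamma$, it certifies within $K$ checks with probability at least $1/2$. Asking so little strengthens the lower bounds. Our audits also succeed when duplicates are common.

For the lower bounds, fix the list of ballots and the audit's coins. The *clean run* is what the audit does if all checked ballots turn out to have different owners. Any election with this list produces the clean run, provided the ballots checked in that run do have different owners. Since the list is in random order, these ballots form, given their numbers, independent uniform subsets of the ballots of each type.

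Our audits draw ballots uniformly with replacement. A *collision* is a pair of draws with the same owner, including two draws of the same ballot. A refusal to be checked can be treated as a collision, since this only makes certification less likely. Write
$$h(y)=y-\ln(1+y)\ \ge\ \frac{y^2}{2(1+y)}\qquad(y\ge0).$$

**Lemma 1** *Let $T$ be the index of the first repeated value in i.i.d. draws from a finite probability vector $y$. For all real $k,t>0$,*
$$\Pr[T-2\ge k]\le\Big(\frac{k}{et}\Big)^k\prod_i(1+ty_i).$$
*In particular, taking $t=k$ gives $\Pr[T-2\ge k]\le\exp(-\sum_ih(ky_i))$.*

**Proof:** First let $k$ be an integer. The event says that $k+1$ draws are distinct. Its probability is $(k+1)!\,e_{k+1}(y)$, where $e_{k+1}$ is the elementary symmetric polynomial. So we must show that
$$\Psi(z)=\frac{(k+1)!\,e_{k+1}(z)}{t\prod_i(1+z_i)}\le(k/e)^k$$
for all $z\ge0$ with $\sum_iz_i=t$.

We use a reduction in the style of Hoeffding (1956). Take a maximizer with the fewest nonzero coordinates. If we vary two coordinates and keep their sum fixed, $\Psi$ is a ratio of affine functions of their product. It is therefore constant or strictly monotone in that product. If two nonzero coordinates differed, we could increase $\Psi$ or make one of them zero at no loss. Hence the maximizer has $M$ nonzero coordinates with a common value $z_0$. We may assume $M>k$, since otherwise $\Psi=0$.

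Using $z_0^k/(1+z_0)^M\le k^k(M-k)^{M-k}/M^M$, we get
$$\Psi=\frac{M!}{M\,(M-k-1)!}\cdot\frac{z_0^k}{(1+z_0)^M}\le\Big(\frac ke\Big)^k\frac{\chi(M)}{\chi(M-k)},\qquad \chi(m)=\frac{m!\,e^m}{m^{m+1}}.$$
Since $\chi(m+1)/\chi(m)=e/(1+1/m)^{m+1}<1$, the claim follows.

For real $k$, let $k'=\lceil k\rceil$. The function $x\mapsto(x/(et))^x$ decreases on $(0,t]$ and has global minimum $e^{-t}$. If $k'\le t$, the bound for $k'$ therefore implies the bound for $k$. If $k'>t$, the integer case with both parameters equal to $k'$ gives the bound $e^{-\sum h(k'y_i)}\le e^{-\sum h(ty_i)}=e^{-t}\prod_i(1+ty_i)$, which suffices. ■

## Evaluation of Two-Alternative Elections

In this section there are no attackers. Alternatives $A$ and $B$ have $n_A$ and $n_B$ supporters and receive $v_A$ and $v_B$ ballots. The rule is majority, with ties going to $B$. The *lead* of $A$ is $\delta=(v_A-v_B)/V$, so the margin of victory is $|\delta|/2$.

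For $0<\delta\le1/3$, put
$$a=\frac{1+\delta}2,\qquad \mathrm{KL}=a\ln(2a)+(1-a)\ln(2-2a),$$
and let $I=I(\delta)$ be the positive solution of
$$I-1+e^{-I}=\mathrm{KL}/a.\tag{1}$$
For $\delta>1/3$, set $I(\delta)=I(1/3)$. Expanding (1) gives $I(\delta)\sim\sqrt2\,\delta$ as $\delta\to0$.

**Algorithm 1** Audit for two alternatives

1. Select a level $\alpha$.
2. Observe the leading alternative and its lead $\delta>0$. (A tied tally is inconclusive.)
3. Draw and check $\lceil\ln(1/\alpha)/I(\delta)\rceil+1$ of the leader's ballots.
4. Certify if there is no collision.

**Example 1** Suppose that three million ballots are cast and $A$ leads by 1%. Then $I\approx0.0141$, so at $\alpha=0.05$ we check 214 ballots. Suppose also that $\pi$ gives probabilities $0.1,0.5,0.2,0.2$ to $0,1,2,3$, as in the simulations of Waggoner et al. About 40% of the ballots are then duplicates. Yet the expected number of collisions is about $0.03$, so the audit certifies about 97% of the time. A poll would need roughly $(1.645/0.01)^2\approx27{,}000$ people for even odds of confirming such a lead. ■

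**Theorem 1** *Suppose that the counts $X_i$ are exchangeable and $n_A\le n_B$. When $\delta>0$, let $T$ be the time of the first collision in draws from $A$'s ballots. Then for every $x>0$,*
$$\Pr\big[\delta>0\text{ and }(T-2)\,I(\delta)\ge x\big]\le e^{-x}.$$

In other words, $e^{-(T-2)I(\delta)}$ is a *p*-value for all $n$ and all $\pi$ at once. Applying the theorem to whichever alternative is the true loser shows that Algorithm 1 has level $\alpha$.

**Proof:** For $0<\delta\le1/3$, define
$$u=1-e^{-I},\qquad c=-\ln(1-\delta),\qquad \ell=\ln\frac a{1-a},\qquad g=\ell-I.$$
Since $\mathrm{KL}=a\ell-c$, Equation (1) gives
$$\mathrm{KL}=a(I-u),\qquad c=a(u+g).\tag{2}$$

**Lemma 2** *For $0<\delta\le1/3$:*

*(a) $I$ is increasing in $\delta$, $u<3/8$, $g>0$, and $I\ge\ell/2$.*

*(b) $\big(1+(e^I-1)y\big)e^{gy}\le2e^{cy}-1$ for all $y\ge0$.*

*(c) $c/(auI)$ is decreasing in $\delta$.*

**Proof:** (a) The derivative of $\mathrm{KL}/a$ in $a$ is $c/a^2>0$, so $I$ increases. At $a=2/3$ we have $\mathrm{KL}/a<0.09<-\ln(5/8)-3/8$. Since $I-u=-\ln(1-u)-u$, this gives $u<3/8$.

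The series $\mathrm{KL}=\sum_{j\ge1}\delta^{2j}/(2j(2j-1))$ gives $\delta^2/2\le\mathrm{KL}\le\delta^2/2+\delta^4/8$. Together with $c\ge\delta+\delta^2/2+\delta^3/3$, this yields
$$c^2\ge\delta^2(1+\delta+\delta^2/2)\ge4a\,\mathrm{KL}=4a^2(I-u)\ge2a^2u^2.$$
Thus $\rho:=c/(au)\ge\sqrt2$, and $g=(\rho-1)u>0$. Finally, $I^2/2\ge I-u\ge3\delta^2/4$, so $I\ge1.2\,\delta$, while convexity gives $\ell\le(3\ln2)\delta<2.1\,\delta$.

(b) Let $F(y)$ be the right side minus the left. We have $F(0)=0$ and $F(1)=\frac1{1-a}-1-e^\ell=0$. By (2), $F'(1)=\frac{c-a(u+g)}{1-a}=0$. By Rolle's theorem, $F'(y_0)=0$ for some $y_0\in(0,1)$. The function $e^{-gy}F'(y)$ is a positive exponential minus an affine function, so it is convex. Hence $F'\le0$ on $[y_0,1]$ and $F'\ge0$ elsewhere. It follows that $F\ge0$ on $[0,\infty)$.

(c) Differentiating in $a$ gives $c'=1/(1-a)$, $I'=\rho/a$, and $u'=(1-u)I'$. Since $u/I\ge1-u$,
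$$c\,\frac{d}{da}\ln\frac{c}{auI}=\frac1{1-a}-\rho u-\rho^2\Big(1-u+\frac uI\Big)\le3-\sqrt2\,u-4(1-u).$$
This is negative for $u<3/8$. ■

We return to the theorem. Condition on the multiset of counts, with $V>0$, and divide by $V$ to obtain shares $w_1\le\dots\le w_n$ summing to 1. By exchangeability, the indices belonging to $A$'s supporters form a uniformly random set $S$ of size $n_A$. Let $W=\sum_{i\in S}w_i$. For $\kappa>0$, define
$$G_\kappa(S)=e^{-\kappa}\prod_{i\in S}(2e^{\kappa w_i}-1).$$

*Step 1: a bound for each $S$.* Suppose $W>1/2$, and evaluate the quantities of Lemma 2 at $a=\min\{W,2/3\}$. Set
$$k=x/I,\qquad m=k/(au),\qquad t=(e^I-1)m,\qquad\kappa(W)=cm.$$
Apply Lemma 1 to the vector $(w_i/W)_{i\in S}$, with $tW$ in place of $t$. Using $W\ge a$, $g>0$, and then Lemma 2(b) at $y=mw_i$,
$$\begin{aligned}\Pr[T-2\ge k\mid S]&\le\Big(\frac k{eta}\Big)^ke^{gm(W-a)}\prod_{i\in S}(1+tw_i)\\&\le\Big(\frac k{eta}\Big)^ke^{-gma}\prod_{i\in S}(2e^{\kappa(W)w_i}-1).\end{aligned}$$
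Here $k/(ta)=e^{-I}$, and $gma=\kappa(W)-k$ by (2). Therefore
$$\Pr[(T-2)I\ge x\mid S]\le e^{-x}\,G_{\kappa(W)}(S).\tag{3}$$
By Lemma 2(c), $\kappa(W)$ is nonincreasing in $W$.

*Step 2: a fixed $\kappa$.* Every set $J$ of indices satisfies $\Pr[J\subseteq S]\le2^{-|J|}$, because $n_A\le n/2$. Expanding the product gives
$$\mathbb E\,G_\kappa(S)=e^{-\kappa}\sum_J2^{|J|}\Pr[J\subseteq S]\prod_{i\in J}(e^{\kappa w_i}-1)\le e^{-\kappa}\prod_{i=1}^ne^{\kappa w_i}=1.$$
Let $Q_\kappa$ be the distribution on sets of size $n_A$ that is proportional to $G_\kappa$. We have shown that $\Pr[S]\,G_\kappa(S)\le Q_\kappa(S)$.

*Step 3: letting $\kappa$ depend on $W$.* We claim that $Q_\kappa[W>v]$ is nondecreasing in $\kappa$ for every $v$. We use the FKG inequality (Fortuin, Kasteleyn, and Ginibre 1971): if a distribution on a finite distributive lattice satisfies $Q(S\vee S')Q(S\wedge S')\ge Q(S)Q(S')$, then increasing functions are nonnegatively correlated under it.

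Write sets of size $n_A$ as increasing tuples and order them coordinatewise. This is a distributive lattice, and $Q_\kappa$ satisfies the condition with equality. For $\kappa'>\kappa$, the ratio $Q_{\kappa'}/Q_\kappa$ is proportional to $\prod_{i\in S}\varphi(w_i)$, where $\varphi(w)=(2e^{\kappa'w}-1)/(2e^{\kappa w}-1)$. We have $w(\ln\varphi)'(w)=\psi(\kappa'w)-\psi(\kappa w)$ for the increasing function $\psi(y)=y/(1-e^{-y}/2)$. So $\varphi$ is increasing. The ratio and the indicator of $W>v$ are thus both increasing on the lattice, and the claim follows.

Let $W_1<\dots<W_N$ be the possible values of $W$ above $W_0=1/2$. Put $Q^j=Q_{\kappa(W_j)}$ and $Q^{N+1}=Q^N$. By (3) and Step 2, the probability in the theorem is at most $e^{-x}\sum_jQ^j[W=W_j]$. Since $\kappa(W_j)$ is nonincreasing in $j$, the claim gives
$$Q^j[W=W_j]\le Q^j[W>W_{j-1}]-Q^{j+1}[W>W_j].$$
The sum telescopes to at most 1. ■

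**Discussion.** The adjusted margin of victory equals $\delta\sqrt V$. Our statistic is essentially $\delta T$, so the first collision time takes the place of $\sqrt V$. Informally, $T$ measures the square root of the effective sample size $1/\sum_iw_i^2$ of Kish (1965). Collisions are a standard way to measure such sums (Goldreich and Ron 2000).

Algorithm 1 also succeeds in the presence of false names. Fix any $\pi$ with positive mean and finite variance, and let $n_A-n_B=\omega(\sqrt n)$. By Chebyshev's inequality, $\delta\sqrt n\to\infty$ in probability, so the audit makes $o(\sqrt n)$ draws. By the law of large numbers, each pair of draws collides with probability $O(1/n)$. The audit therefore certifies with probability tending to 1. If instead $n_A-n_B=O(\sqrt n)$ and $\pi$ has positive variance, the Central Limit Theorem shows that the election itself is wrong with probability bounded away from 0.

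### Optimal Number of Checks

An audit could examine both alternatives' ballots, sample without replacement, or adapt as it goes. None of this improves the rate.

**Theorem 2** *Fix $\delta\in(0,1/3]$ and let $L=\ln(1/\alpha)$. As $\alpha\to0$,*
$$K_{\mathrm{majority}}(\delta/2,\alpha,0)=\frac{L}{I(\delta)}+O_\delta(\ln L).$$

**Proof:** Algorithm 1 gives the upper bound. For the lower bound, consider a level-$\alpha$ audit that meets the definition with $K\ge1$ checks. Implicit constants depend only on $\delta$. With $u$ and $\ell$ as above, set
$$N_A=\lceil K/u\rceil,\qquad N_B=\lfloor N_Ae^{-\ell}\rfloor,\qquad M=N_A+N_B.$$
Since $e^\ell\le2$ and $u<3/8$, we have $2K<N_A\le2N_B+1$. Take the tally $(v_A,v_B)=(HN_A,HN_B)$ for a very large integer $H$. Its lead is at least $\delta$.

Let $k_A$ and $k_B$ count the ballots of each kind checked in the clean run. With probability at least $1/2$, this run certifies with $k_A+k_B\le K$. So one of the following cases holds.

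*Case 1: with probability at least $1/4$, it does so with $k_A\le K/2$.* Let $n_A=n_B=v_B$. Let each voter cast $v_A-v_B+1$ ballots with probability $1/n$, and one ballot otherwise. With probability at least $1/(2e)$, exactly one voter casts extra ballots and she supports $A$. This produces our tally. For large $H$, the clean run misses all her ballots with probability at least $\frac12(N_B/N_A)^{K/2}$. By Lemma 2(a),
$$\alpha\ge e^{-K\ell/2-O(1)}\ge e^{-KI-O(1)}.$$

*Case 2: with probability at least $1/4$, it does so with $k_A>k_B$.* Let $n_A=n_B=n/2\to\infty$. Let each voter cast $H$ ballots with probability $M/n$, and none otherwise. The numbers of participants on the two sides converge to independent Poisson variables of mean $M/2$. They equal $(N_A,N_B)$ with probability
$$\frac{e^{-M}M^M}{M!}\binom M{N_A}2^{-M}=\exp\Big(-\frac Ku(I-u)-O(\ln 2K)\Big).\tag{4}$$
Here we used Stirling's formula, $M=K/(au)+O(1)$, and (2).

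Given this tally, the checked ballots have different owners with probability at least
$$\prod_{0\le j<k_A}\Big(1-\frac j{N_A}\Big)\prod_{0\le j<k_B}\Big(1-\frac j{N_B}\Big).$$
For $j<k_B$ we have $jN_A/N_B\le2j+1\le k_A+j$. So the product is at least
$$\prod_{0\le j<K}\Big(1-\frac{ju}K\Big)\ge\exp\Big(\frac Ku\int_0^u\ln(1-y)\,dy\Big)=\exp\Big(-\frac Ku\big(u-(1-u)I\big)\Big).\tag{5}$$
Multiplying (4) and (5) gives $\alpha\ge e^{-KI-O(\ln2K)}$.

In both cases $L\le KI+O(\ln2K)$. The least feasible $K$ is $O(L)$, so the theorem follows. ■

The construction in Case 1 also shows why checks are needed. A level-$\alpha$ test that sees only the tally can certify a given tally with $v_A>v_B\ge1$ with probability at most $2e\alpha$, however large the lead. This is the obstruction of rare large values identified by Bahadur and Savage (1956).

## Evaluation under General Voting Rules

With many types, there are many directions in which duplicates can move the tally. We avoid paying for these by drawing batches of ballots *of the same type*, among which collisions are more frequent. The best batch size is unknown, so we spend equal effort on each power of two. This allocation is known as Levin's work investment strategy (see Goldreich 2017).

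**Algorithm 2** Audit for any rule

1. Select $\alpha$ and $s$, and let $L=\ln(2/\alpha)$. Observe the ballots and take any $\gamma\in(0,1]$ not exceeding the margin of victory.
2. Draw and check one batch of $k+1$ ballots from the whole election, where $k=\lceil(16L+2\sqrt{2Ls})/\gamma\rceil$.
3. For each $b=1,2,4,\dots$ with $b<8/\gamma$, repeat $\lceil40L/(\gamma b)\rceil$ times: choose a type $r$ with probability $p_r$, then draw and check a batch of $b+1$ ballots of type $r$.
4. Certify if no batch contains a collision.

**Theorem 3** *For every rule, all exchangeable counts, and up to $s$ attackers, Algorithm 2 certifies an incorrect outcome with probability at most $\alpha$. It makes*
$$K=O\Big(\frac{L\ln(2/\gamma)+\sqrt{Ls}}{\gamma}\Big)$$
*checks, with an absolute implicit constant. If no owner holds more than a fraction $w_{\max}$ of the ballots, it certifies with probability at least $1-K^2|R|\,w_{\max}$.*

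For any fixed $\pi$ of finite positive mean and no attackers, $w_{\max}\to0$ in probability as $n\to\infty$. So large elections with margin at least $\gamma$ are certified. The number of types affects how large they must be, but it does not affect validity or the number of checks.

**Proof:** Each of the $O(\ln(2/\gamma))$ values of $b$ costs $O(L/\gamma)$ checks, which gives the bound on $K$. Two draws in the same batch collide with probability at most $\sum_{r:p_r>0}p_r\cdot w_{\max}/p_r\le|R|w_{\max}$. A union bound gives the last claim.

It remains to prove validity. Let $Y_r$ be the number of type-$r$ ballots cast by the $n$ ordinary voters, and let $V_0=\sum_rY_r$. Define
$$U_r=\Big(\sum_{i\text{ ordinary, of type }r}X_i^2\Big)^{1/2},\qquad U=\sum_rU_r,\qquad Z=\frac12\sum_r|Y_r-V_0q_r|-U.$$
The triangle inequality gives
$$V\,d(p,q)\le(V-V_0)+Z+U.\tag{6}$$
Step 2 of the algorithm will control the first two terms, and Step 3 the last.

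**Lemma 3** *Conditional on the multiset $x_1\ge\dots\ge x_n$ of the ordinary voters' counts, $\mathbb E\,e^{tZ/3}\le\exp(\sum_ih(tx_i))$ for every $t>0$.*

**Proof:** The types are assigned to the indices in uniformly random order. We first show $\mathbb EZ\le0$. Let $S$ be the set of indices of type $r$, and let $S'$ be an independent copy. By Jensen's inequality,
$$\mathbb E|Y_r-V_0q_r|\le\mathbb E\Big|\sum_{i\in S}x_i-\sum_{i\in S'}x_i\Big|.$$
Match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Given the unordered pairs $\{i,j\}$, the difference is $\sum\pm(x_i-x_j)$ with independent fair signs. Its expected absolute value is at most $(\sum(x_i-x_j)^2)^{1/2}$, which is at most $(\sum_Sx_i^2)^{1/2}+(\sum_{S'}x_i^2)^{1/2}$. Thus $\mathbb E|Y_r-V_0q_r|\le2\,\mathbb EU_r$. Summing over $r$ gives $\mathbb EZ\le0$.

Next, exchanging the types of indices $i<j$ changes the first term of $Z$ by at most $x_i-x_j$. It also changes $U$ by at most $x_i-x_j$, because two of the $U_r$ move in opposite directions, each by at most that much.

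Reveal the types of $1,\dots,n$ in order. The conditional laws for two possible types of $i$ can be coupled by one exchange with a later index. So the $i$th increment of the Doob martingale of $Z$ has conditional mean zero and lies in an interval of length $2x_i$. Put $y=tx_i$. By Hoeffding's lemma (1963) and the trivial bound, the increment's conditional moment generating function at $t/3$ is at most $\exp(\min\{y^2/18,\,2y/3\})$. Finally, $h(y)\ge y^2/18$ for $y\le8$, and $h(y)\ge2y/3$ for $y\ge8$. Multiplying over $i$ proves the lemma. ■

If $V_0>0$, let $t_0$ solve $\sum_ih(t_0x_i)=L$. It depends only on the multiset, so Lemma 3 and Markov's inequality give $\Pr[Z\ge6L/t_0]\le e^{-L}$. Fix any election outside this event with $d(p,q)\ge\gamma$. Every incorrect outcome has $d(p,q)\ge\gamma$, and $2e^{-L}=\alpha$. So it suffices to show that this election is certified with probability at most $e^{-L}$.

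For each owner, including the attackers, let $y_i$ be $k$ times her share of the ballots. If $\sum_ih(y_i)\ge L$, then Step 2 passes with probability at most $e^{-L}$ by Lemma 1. So assume $\sum_ih(y_i)<L$.

If $V_0>0$, this implies $k/V<t_0$, and hence $Z\le6LV/k$. The same bound holds if $V_0=0$, since then $Z=0$. Let $\sigma=k(V-V_0)/V$ be the sum of the attackers' $y_i$. By Cauchy–Schwarz,
$$\sigma^2\le(s+\sigma)\sum_i\frac{y_i^2}{1+y_i}\le2L(s+\sigma),$$
so $\sigma\le2L+\sqrt{2Ls}$. By the choice of $k$, the first two terms of (6) total at most $\gamma V/2$. Therefore $U\ge\gamma V/2$.

For $p_r>0$, let $\tau_r=U_r/(Vp_r)\le1$. Then $\sum_rp_r\tau_r\ge\gamma/2$, so the types with $\tau_r\ge\gamma/4$ contribute at least $\gamma/4$ to this sum. For such a type, let $b_r$ be the power of two in $[1/\tau_r,2/\tau_r)$. It is among the values used in Step 3.

The ordinary voters' shares of type $r$'s ballots are each at most $\tau_r$, and their squares sum to $\tau_r^2$. By Lemma 1, a batch of $b_r+1$ ballots of this type has no collision with probability at most
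$$\exp\Big(-\frac{(b_r\tau_r)^2}{2(1+b_r\tau_r)}\Big)\le e^{-1/4}<\frac45.$$
The batches are independent. Summing over the types with $\tau_r\ge\gamma/4$, Step 3 passes with probability at most
$$\exp\Big(-\sum_r\frac{40L}{\gamma b_r}\cdot\frac{p_r}5\Big)\le\exp\Big(-\frac{4L}\gamma\sum_rp_r\tau_r\Big)\le e^{-L}.\qquad■$$

### Optimality of the General Audit

Majority rule needs no factor $\ln(1/\gamma)$. We now show that some rules do, even for an audit designed specifically for the rule.

**Theorem 4** *There is an absolute constant $c_0>0$ such that, for all $\gamma,\alpha\in(0,c_0]$ and all integers $s\ge0$, some rule $f$ satisfies*
$$K_f(\gamma,\alpha,s)\ge c_0\,\frac{L\ln(1/\gamma)+\sqrt{Ls}}\gamma,\qquad L=\ln(1/\alpha).$$

Together with Theorem 3, this determines $\sup_fK_f$ up to a constant factor.

**Proof:** It suffices to obtain each of the two terms for some rule. Throughout, $\gamma$ and $\alpha$ are sufficiently small, and the audit has level $\alpha$ and meets the definition of $K_f$ with $K$ checks.

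We begin with the first term, using no attackers. We construct a random tally with $\Theta(\ln(1/\gamma))$ explanations under which its outcome is wrong. Excluding each explanation requires a different batch size.

*Step 1: the tally and the rule.* Let $\eta\in[1300\gamma,2600\gamma)$ be a power of $1/2$, and put
$$J=\lfloor\tfrac14\log_2(1/\eta)\rfloor,\qquad \lambda_j=2^{-j},\qquad\varepsilon_j=\eta2^j\qquad(2\le j\le J).$$
There are $m=\lceil800^2L4^J\rceil$ types. Draw independent variables $\xi_{r,j}$ with $\Pr[\xi_{r,j}=l]=2^{-l-1}$ for $l\ge0$. Set $x_r=\sum_j\varepsilon_j\xi_{r,j}$. Type $r$ receives $H(1+x_r)$ ballots, where $H$ is a very large multiple of $1/\eta$.

Let $\phi_j=|\mathbb E\,e^{\mathrm i\pi x_1/\varepsilon_j}|$. (In the numerical formulas of this proof, $\pi$ is the usual constant.) Each $\xi_{1,l}$ has characteristic function $1/(2-e^{\mathrm i\theta})$, whose modulus is at least $e^{-\theta^2}$. In $\phi_j$, the indices $l>j$ contribute factors of 1, and $l=j$ contributes $1/3$. Hence $\phi_j\ge e^{-\pi^2/3}/3>1/100$. Define
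$$F_j(p)=\Big|\frac1m\sum_re^{\mathrm i\pi mp_r/\varepsilon_j}\Big|.$$
The rule $f$ selects $A$ if $F_j(p)\le\phi_j+\lambda_j/100$ for all $j$, and selects $B$ otherwise.

We need two estimates. For a vector $z\ge0$ with average $\bar z$, write $E_j(z)=|\frac1m\sum_re^{\mathrm i\pi z_r/\varepsilon_j}|$. If $p_r$ is proportional to $1+z_r$, then $mp_r=\frac1{1+\bar z}+z_r-\frac{z_r\bar z}{1+\bar z}$. A common phase does not affect the modulus, so whenever $\bar z\le4\varepsilon_J$,
$$|F_j(p)-E_j(z)|\le\pi\bar z^2/\varepsilon_j\le16\pi\sqrt\eta\,\lambda_j\le\lambda_j/400.\tag{7}$$
If the $z_r$ are i.i.d., Hoeffding's inequality for the real and imaginary parts gives
$$\Pr\Big[\big|E_j(z)-|\mathbb E\,e^{\mathrm i\pi z_1/\varepsilon_j}|\big|>\frac{\lambda_j}{400}\Big]\le4e^{-m\lambda_j^2/800^2}\le4\alpha^{4^{J-j}}.\tag{8}$$

Call $x$ *typical* if $\bar x\le4\varepsilon_J$ and $E_j(x)\le\phi_j+\lambda_j/400$ for all $j$. We have $\mathbb E\bar x\le2\varepsilon_J$ and $\operatorname{Var}\bar x\le3\varepsilon_J^2/m$. By Chebyshev's inequality and (8), $x$ is typical with probability at least $1/2$.

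For typical $x$, (7) gives $F_j(p)\le\phi_j+\lambda_j/200$ for all $j$. Since $|F_j(p)-F_j(p')|\le2\pi d(p,p')/\varepsilon_j$, the outcome is $A$ with margin at least $\eta/(400\pi)\ge\gamma$. Let $\mathcal C$ be the event that $x$ is typical and the clean run certifies within $K$ checks. Then $\Pr[\mathcal C]\ge1/4$. Let $b_r$ be the number of type-$r$ ballots checked in this run.

*Step 2: the $j$th explanation.* We can write $\xi_{r,j}=\zeta_r+\nu_r$ with independent nonnegative integer summands, where $\nu_r$ is Poisson of mean $\lambda_j$. Indeed, the required generating function of $\zeta_r$ is $e^{\lambda_j(1-t)}/(2-t)$. Its $l$th coefficient is $e^{\lambda_j}2^{-l-1}\sum_{i\le l}(-2\lambda_j)^i/i!\ge0$. The Poisson identity $\mathbb E[\nu_r\mathbf 1\{\xi_{r,j}=l\}]=\lambda_j\Pr[\xi_{r,j}=l-1]$ shows that
$$\mathbb E[\nu_r\mid\xi]\le2\lambda_j.\tag{9}$$

Put $z_r=x_r-\varepsilon_j\nu_r\ge0$, which is independent of $\nu_r$. Consider the election with $H(1+z_r)$ voters of type $r$. Of these, $\nu_r$ *heavy* voters cast $1+H\varepsilon_j$ ballots each, and the rest cast one. For typical $x$, the $\nu_r$ are bounded independently of $H$, so this election is well defined. It produces our tally.

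Its true profile $q$ is proportional to $1+z$. Since $\mathbb E(-1)^{\nu_1}=e^{-2\lambda_j}$,
$$|\mathbb E\,e^{\mathrm i\pi z_1/\varepsilon_j}|=\phi_je^{2\lambda_j}>\phi_j+\lambda_j/50.$$
Also $\bar z\le\bar x$. By (7) and (8), the probability that $x$ is typical and $f(q)\ne B$ is at most $4\alpha$.

*Step 3: some explanation escapes detection.* For large $H$, two given checked ballots of type $r$ both belong to a given heavy voter with probability at most $2\varepsilon_j^2$. Condition on $\xi$ and on the clean run. By (9), type $r$ then has a collision with probability at most $2\lambda_j\min\{1,b_r^2\varepsilon_j^2\}\le1/2$, independently across types. So there is no collision with probability at least $e^{-\theta_j}$, where
$$\theta_j=4\lambda_j\sum_r\min\{1,b_r^2\varepsilon_j^2\}=4\eta\sum_{r:b_r>0}b_r\min\Big\{b_r\varepsilon_j,\frac1{b_r\varepsilon_j}\Big\}.$$
The $\varepsilon_j$ double with $j$, so for each $r$ the minima sum to at most 4. On $\mathcal C$, therefore, $\sum_j\theta_j\le16\eta K$. Average over $j$ and apply Jensen's inequality. For some fixed $j$, the probability that $x$ is typical and an incorrect outcome is certified is then at least
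$$\tfrac14e^{-16\eta K/(J-1)}-4\alpha.\tag{10}$$

*Step 4: passing to i.i.d. voters.* For this $j$, draw $z$ as above, and now make each voter heavy independently with probability $\lambda_j/H$. For each $z$, this is an instance of the i.i.d. model. So an incorrect outcome is certified with probability at most $\alpha$.

Uniformly over $\bar z\le4\varepsilon_J$, the numbers of heavy voters converge in total variation, as $H\to\infty$, to independent Poisson variables of means $\lambda_j(1+z_r)$. Their likelihood ratio against the law of $\nu$ in Step 2 is
$$\prod_re^{-\lambda_jz_r}(1+z_r)^{\nu_r}\ge e^{-m\varepsilon_J}\ge\sqrt\alpha,$$
because $m\varepsilon_J=O(L\eta^{1/4})$. Taking $H$ large, $\sqrt\alpha$ times (10) is at most $2\alpha$. Hence $e^{-16\eta K/(J-1)}\le24\sqrt\alpha$, and $K=\Omega(L\ln(1/\gamma)/\gamma)$.

*Step 5: the second term.* We may assume $s\ge L$, since otherwise the first term dominates. Use majority rule, with $H$ ordinary voters on each side casting one ballot each. Let each of $s$ attackers cast $\lceil8\gamma H/s\rceil$ ballots for $A$. The outcome is incorrect and has margin at least $\gamma$. For large $H$, the attackers own at most a $9\gamma$ fraction of $A$'s ballots.

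By Markov's inequality, a clean run with at most $K$ checks meets at most $N=18\gamma K$ of their ballots with probability at least $1/2$. If $N>s/2$, then $K=\Omega(\sqrt{Ls}/\gamma)$ already. Otherwise, these ballots have different owners with probability at least $\prod_{0\le i<\lfloor N\rfloor}(1-i/s)\ge e^{-N^2/s}$. Thus $\alpha\ge\frac14e^{-N^2/s}$, which again gives $K=\Omega(\sqrt{Ls}/\gamma)$. ■

## Future Work

The rule that forces the logarithmic factor in Theorem 4 is artificial and depends on $\gamma$ and $\alpha$. We do not know whether a familiar rule, such as STV with many alternatives, also needs this factor. For specific rules, one should also seek audits that succeed at election sizes well below the number of possible rankings.

Apart from the $s$ attackers, we have kept the premise that the number of ballots a voter casts is unrelated to her vote. The checks do not test this premise. Our results evaluate the votes that were submitted, and they make no claim that those votes are sincere. It would be useful to understand how announcing the audit changes the incentives to create identities.

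Finally, treating a refusal as a collision preserves validity, but frequent refusals by honest voters would prevent certification. Tolerating them, and performing the checks without compromising ballot secrecy, are the main steps toward deployment.
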